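\documentclass[12pt]{article}

\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dare}{\mathrm{dare}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\argmin}{\operatorname{argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\textsc{A Short Proof of Logarithmic Regret for\\ Adaptive Linear Quadratic Control with Hints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the regret of adaptive control for a linear-quadratic system whose matrices $A$ and $B$ are both unknown. Regret of order $\sqrt T$ is unavoidable in general, but Akbari, Gharesifard, and Linder showed that periodic hints about $B$ bring the expected regret down to $\mathcal{O}(\log^2T)$. We give a short proof of their theorem, for the same algorithm and the same parameters. The hinted estimate is an affine combination of three models that fit the data almost as well as the true one, and a single Gaussian integral locates all such models. No Gram matrix is inverted or bounded from below, and no self-normalized martingale inequality is needed.
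\end{abstract}

\section{Introduction}

In the linear quadratic regulator (LQR) problem, a controller steers the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
which is driven by Gaussian noise $w_t$, and pays a cost that is quadratic in the state $x_t$ and the action $u_t$. If $A$ and $B$ are available, a Riccati equation gives the best feedback. In adaptive control they have to be learned from the trajectory. Early results on this task, such as~\cite{LW}, are asymptotic. Recent ones bound the \emph{regret}, the excess cost accumulated over $T$ steps.

Abbasi-Yadkori and Szepesv\'ari~\cite{AS} obtained regret of order $\sqrt T$, up to logarithms, and efficient algorithms with this rate followed in~\cite{CKM,MTR}. Simchowitz and Foster~\cite{SF} proved that the rate cannot be improved in general, so faster rates call for side information. Cassel, Cohen, and Koren~\cite{CCK} reached $\mathcal{O}(\log^2T)$ when $B$ is known, or when $A$ is known and the optimal gain is non-degenerate. Jedra and Proutiere~\cite{JP} reached $\mathcal{O}(\log T)$ in these cases with another algorithm. More general fixed structural priors are studied in~\cite{LRM,Liu,VZL}.

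Akbari, Gharesifard, and Linder~\cite{AGL} leave both matrices unknown. Instead, each time the controller estimates $B$, it receives a \emph{hint}, which is a noisy step from its estimate towards the true matrix. Their main theorem~\cite[Theorem~4.1]{AGL} bounds the expected regret by $\mathcal{O}(\log^2T)$. Their proof, the only one we know, computes the hinted estimate by block matrix inversion and expresses it through an inflated Gram matrix. The least eigenvalue of that matrix is then bounded by an induction involving Schur complements. The argument also imports a self-normalized martingale inequality from~\cite{AS}, and a covariance lower bound and seven auxiliary lemmas from~\cite{CCK}.

\textbf{Contribution:}
We prove this theorem without any of those tools. Say that a model \emph{fits} if its least-squares loss is not much larger than that of the true model. The proof rests on two facts.
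\begin{enumerate}
\item With high probability, and up to a logarithmic factor, every model that fits at time $t$ has error $\mathcal{O}(\tau_1^{-1/2})$, where $\tau_1$ is the length of the initial exploration. If the model has the correct $B$, its error is $\mathcal{O}(t^{-1/2})$.
\item The hinted estimate is an affine combination of three models that fit. One has the correct $B$, and the other two have weights of size $\mathcal{O}(\sqrt{\tau_1/t})$.
\end{enumerate}
Together they give the error $\mathcal{O}(t^{-1/2})$ that logarithmic regret requires. Beyond textbook facts, we quote only the Riccati perturbation bound that defines the constants $C_0,\epsilon_0$ in the algorithm. Our regret bound is explicit and holds for every valid choice of these constants. It implies the explicit inequality printed in~\cite{AGL} when $C_0$ is a large enough polynomial in the problem data, and we show that the printed inequality needs some such proviso. The companion result of~\cite{AGL} on hints about $A$ concerns a different algorithm and is not treated here.

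The second fact, and its pairing with the first, appear to be new. The remaining ideas have precedents. We prove the first fact by the tempered likelihood method of Bayesian statistics~\cite{Zhang,BPY}. Ziemann~\cite{Ziemann} used a related method to avoid covariance lower bounds in linear system identification. Our bound on the state is a form of sequential strong stability~\cite{CHK}, and the three-part split of the regret follows~\cite{CCK,AGL}.

\textbf{Mathematical Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The order $\preceq$ is the positive semi-definite order, and $(A\ B)$ is the matrix with blocks $A$ and $B$. A square matrix is stable if its eigenvalues lie in the open unit disc. Logarithms are natural, and sums over $s<t$ run over positive integers.

\section{Background and Problem Statement}

\subsection{Discrete-Time Linear Quadratic Regulator Control}

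The state $x_t\in\real^n$ and the action $u_t\in\real^m$ obey
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,
\end{equation}
with independent $w_t\sim\mathcal{N}(0,\sigma^2I_n)$. Step $t$ costs $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$. Let $J(K)$ be the long-run average expected cost of the feedback $u_t=Kx_t$. For a stabilizable pair $(A,B)$, put
\[
\dare(A,B,Q,R)=-(R+B^\top PB)^{-1}B^\top PA,
\]
where $P\succ0$ solves $P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$. This gain stabilizes $(A,B)$ and is optimal for it. For the true pair, the solution is denoted by $P_*$, and the optimal cost is $J_*=\sigma^2\Tr(P_*)$.

We use the following textbook facts~\cite{Bertsekas}. If $J(K)<\infty$, then $M=A_*+B_*K$ is stable, and there is a matrix $P_K$ with
\begin{equation}\label{eq:lyap}
P_K=Q+K^\top RK+M^\top P_KM,\qquad J(K)=\sigma^2\Tr(P_K),\qquad P_K\succeq P_*.
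\end{equation}
The last relation holds because, in the noiseless system started at $x$, the total cost of $K$ is $x^\top P_Kx$ and the least possible total cost is $x^\top P_*x$.

\subsection{Adaptive Control}

An adaptive controller chooses $u_t$ from what it has observed up to time $t$, without access to $(A_*,B_*)$. Its regret at horizon $T$ is
\[
\mathcal{R}_T=\sum_{t=1}^T(c_t-J_*),
\]
and our aim is to bound $\E[\mathcal{R}_T]$.

\section{Main Result}

The standing assumptions are those of~\cite{AGL}. The matrices $Q$ and $R$ are known and have eigenvalues in $[\alpha_0,\alpha_1]$, with $\alpha_0>0$. A gain $K_0$ with $J(K_0)\le\nu$ is given, so that $J_*\le\nu$. We set $\phi=\max\{\|A_*\|_F,\|B_*\|_F\}$. The algorithm has an epoch parameter $r>1$. We write $\poly$ for a quantity bounded by a polynomial in $\alpha_0^{-1},\alpha_1,\sigma^{\pm1},\phi,\nu,m,n,r$, and $1/\log r$, all of which enter the explicit bound of~\cite{AGL}.

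The algorithm is tuned with two further constants.

\begin{definition}\label{def:adm}
A pair $(C,\epsilon_0)$ of positive numbers is \emph{admissible} if, whenever $0<\epsilon<\epsilon_0$ and $\|A-A_*\|,\|B-B_*\|\le\epsilon$, the pair $(A,B)$ is stabilizable and
\[
J(\dare(A,B,Q,R))\le J_*+C\epsilon^2 .
\]
\end{definition}

There is an admissible pair with $C,1/\epsilon_0\le\poly$. This is the perturbation bound of Mania, Tu, and Recht~\cite{MTR}, in the form stated in~\cite[Lemma~4]{CCK}; see~\cite{SF} for a version that assumes only stabilizability. Increasing $C$ preserves admissibility. The next section states and proves the theorem for an arbitrary admissible pair.

\section{Hint for $B_*$}

Algorithm~\ref{alg} is the algorithm of~\cite{AGL}. It explores until time $\tau_1$, using independent perturbations $\eta_t\sim\mathcal{N}(0,\sigma^2I_m)$, and then proceeds in epochs. Put $\tau_i=\tau_1r^{2(i-1)}$, and let $N$ be the number of indices $i\ge1$ with $\tau_i\le T$. Epoch $i$ consists of the integers $t\le T$ in $[\tau_i,\tau_{i+1})$, and its gain is computed at time $\lceil\tau_i\rceil$. If $T\ge r\tau_1$, then
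\begin{equation}\label{eq:N}
1\le N=1+\big\lfloor\tfrac12\log_r(T/\tau_1)\big\rfloor\le\lfloor\log_r(T/\tau_1)\rfloor\le\frac{\log T}{\log r}.
\end{equation}
The $i$th hint is specified by a number $\gamma_i$ and a matrix $E_i\in\real^{n\times m}$. These may depend on the past, but not on future noise.

\begin{algorithm}[ht]
\caption{\textbf{Adaptive control with a hint for $B_*$~\cite{AGL}}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K_0$, $T$, $r$, $\tau_1$, $k$, $x_b$, $\lambda$
\STATE apply $u_t=K_0x_t+\eta_t$ for $t=1,\dots,\tau_1-1$
\FOR{$i=1,\dots,N$}
\STATE $(\widehat A_i\ \widehat B_i)=\argmin_{(A\ B)}\sum_{s<\tau_i}\|x_{s+1}-Ax_s-Bu_s\|^2+\lambda\|(A\ B)\|_F^2$
\STATE add the hint: $B_i=\widehat B_i+\gamma_i(B_*-\widehat B_i)+E_i$
\STATE $A_i=\argmin_A\sum_{s<\tau_i}\|x_{s+1}-Ax_s-B_iu_s\|^2+\lambda\|A\|_F^2$
\STATE $K_i=\dare(A_i,B_i,Q,R)$
\FOR{each $t$ in epoch $i$}
\IF{$\|x_t\|^2>x_b$, or $\|K_i\|>k$, or $K_i$ is undefined}
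\STATE abort: apply $u_s=K_0x_s$ for $s=t,\dots,T$ and stop
\ELSE
\STATE apply $u_t=K_ix_t$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $(C,\epsilon_0)$ be admissible and let $C_0\ge C$. Run Algorithm~\ref{alg} with
\begin{gather*}
k=\sqrt{\frac{\nu+\epsilon_0^2C_0}{\alpha_0\sigma^2}},\qquad
x_b=135\,nk^8\sigma^2\max\{(1+\phi)^2,4\}\log(4T),\qquad \lambda=(1+k)^2x_b,\\
p=\frac{r^2}{2+k^2},\qquad
\tau_1=\left\lceil\frac{240\lambda(1+\phi^2)\big((1+k^2)/\min\{p,1\}+1\big)(n+m)}{\epsilon_0^2\sigma^2}\right\rceil,
\end{gather*}
and suppose that the hints satisfy
\begin{equation}\label{eq:hint}
0\le1-\gamma_i\le\frac{\tau_1}{\tau_i},\qquad \|E_i\|_F^2\le\frac{1-\gamma_i}{\tau_i}.
\end{equation}
If $T\ge r\tau_1$, then
\begin{equation}\label{eq:main}
\E[\mathcal{R}_T]\le\frac{\log T}{\log r}\Big(\frac{r^2-1}{3}\,C\epsilon_0^2\tau_1+2\alpha_1k^2x_b\Big)+\tau_1\big((1+\phi^2)\nu+\sigma^2\Tr(R)\big).
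\end{equation}
In particular, if $C_0,1/\epsilon_0\le\poly$, then $\E[\mathcal{R}_T]\le\poly\cdot\log^2T$ for all $T\ge\poly$.
\end{theorem}

The parameters are exactly those of~\cite[Theorem~4.1]{AGL}, and one may take $C_0=C$. The assumptions made there, $1-\gamma_1\le r^{-2}$ and $1-\gamma_{i+1}\le r^{-2}(1-\gamma_i)$ with the same bound on $E_i$, imply~\eqref{eq:hint}. The case $\gamma_i=1$, $E_i=0$ is that of a known $B_*$.

To compare constants, put
\[
\tau'=\frac{x_b}{\epsilon_0^2\sigma^2}\Big(240(1+k^2)(1+\phi^2)\Big(\frac{1+k^2}{\min\{p,1\}}+1\Big)(n+m)+\sigma^2\Big).
\]
After its terms are collected, the explicit bound printed in~\cite[Theorem~4.1]{AGL} reads
\begin{align}
\E[\mathcal{R}_T]\le{}&\frac{\log T}{\log r}\cdot\frac{\log T+2}{\log(4T)}\Big((r-1)C_0\epsilon_0^2\tau'+4\alpha_1k^6x_b\Big)+\tau'(1+\phi^2)\nu\nonumber\\
&+(\nu+2\alpha_1k^2x_b)T^{-1}+8\alpha_1k^8(1+8\phi^2)x_bT^{-2}.\label{eq:printed}
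\end{align}
No value of $C_0$ is specified in~\cite{AGL}. A polynomial choice gives~\eqref{eq:printed} exactly as printed.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, let $C_0\ge2(r+1)C$ and $C_0\epsilon_0^2\ge(1+\phi^2)\nu+\sigma^2\Tr(R)$. Then~\eqref{eq:printed} holds for all $T\ge r\tau_1$.
\end{corollary}

The arithmetic is in Appendix~A. Some condition on $C_0$ is necessary, because the derivation of~\eqref{eq:printed} in~\cite{AGL} leaves out the cost $\sigma^2\Tr(R)$ of each perturbation $\eta_t$. Appendix~B gives an admissible pair for which~\eqref{eq:printed} fails. The bound~\eqref{eq:main} includes this cost and holds for every admissible pair.

The proof of the theorem has four steps. Lemma~\ref{lem:fit} locates the models that fit the data. Lemma~\ref{lem:hint} writes the hinted estimate in terms of three of them. Lemma~\ref{lem:state} bounds the state, and Lemma~\ref{lem:good} concludes that the algorithm rarely fails. We then add up the costs.

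Divide the states, actions, and noises by $\sigma$, and divide $\nu,C,C_0,x_b,\lambda$ by $\sigma^2$. This changes neither $k$, $\tau_1$, nor the estimates, and it divides both sides of~\eqref{eq:main} by $\sigma^2$. So we may assume that $\sigma=1$. We write
\[
\Theta_*=(A_*\ B_*),\qquad z_t=\begin{pmatrix}x_t\\u_t\end{pmatrix},\qquad d=n+m,\qquad \psi=2+k^2,\qquad \beta=\lambda d(1+\phi^2).
\]
Set $\eta_t=0$ for $t\ge\tau_1$. Let $\mathcal{F}_t$ be generated by the states, actions, and hints up to time $t$, so that $(w_t,\eta_{t+1})$ is independent of $\mathcal{F}_t$.

We record what is needed about the parameters. By~\eqref{eq:lyap},
\begin{equation}\label{eq:P}
J(K)\le\alpha_0k^2\quad\Longrightarrow\quad\alpha_0(I+K^\top K)\preceq P_K\preceq\alpha_0k^2I\quad\Longrightarrow\quad\|K\|\le k.
\end{equation}
This applies to $K_0$, and hence $k\ge1$. Since $\min\{p,1\}$ is at most $1$ and at most $r^2/\psi$,
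\begin{equation}\label{eq:tau}
\epsilon_0^2\tau_1\ge240\psi\beta,\qquad \epsilon_0^2\tau_2\ge240k^2\psi\beta.
\end{equation}
Moreover $\epsilon_0\le2$. Otherwise $K=\dare(A_*+2I,B_*,Q,R)$ would make both $A_*+B_*K$ and $A_*+B_*K+2I$ stable, which is impossible. Therefore
\begin{equation}\label{eq:size}
T\ge\tau_1\ge60\psi\beta\ge180\beta,\qquad \beta\ge\lambda d,\qquad \lambda\ge2160\,n\log(4T).
\end{equation}

For an integer $t\in[\tau_1,T]$, the least-squares loss and its quadratic part are
\[
F_t(\Theta)=\sum_{s<t}\|x_{s+1}-\Theta z_s\|^2+\lambda\|\Theta\|_F^2,\qquad q_t(H)=\sum_{s<t}\|Hz_s\|^2+\lambda\|H\|_F^2.
\]
We say that $\Theta\in\real^{n\times d}$ \emph{fits} at time $t$ if $F_t(\Theta)\le F_t(\Theta_*)+\lambda d$. Let $\mathcal{A}_t$ be the event that every $\Theta=(A\ B)$ which fits at time $t$ satisfies
\[
\text{(a)}\quad\|\Theta-\Theta_*\|\le3\sqrt{\psi\beta/\tau_1},\qquad\qquad
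\text{(b)}\quad\|\Theta-\Theta_*\|\le3\sqrt{\beta/t}\quad\text{if }B=B_*.
\]
Let $\mathcal{B}_t$ be the event that $\lambda+\sum_{s<t}\|z_s\|^2\le\lambda d(t-1)$. On $\mathcal{B}_t$,
\begin{equation}\label{eq:q}
q_t(H)\le\lambda d(t-1)\|H\|_F^2\qquad\text{for all }H.
\end{equation}

\begin{lemma}\label{lem:fit}
For every integer $t\in[\tau_1,T]$, we have $\Prob(\mathcal{B}_t\setminus\mathcal{A}_t)\le T^{-7}$.
\end{lemma}

\begin{proof}
We treat (a) and (b) together. For (a), let $\mathcal{D}=\real^{n\times d}$, $h=\tau_1$, and $\mu=1/\psi$. For (b), let $\mathcal{D}$ be the subspace of matrices whose last $m$ columns vanish, $h=t$, and $\mu=1$. Define
\[
\epsilon=\sqrt{\frac{\beta}{\mu h}},\qquad g(D)=F_t(\Theta_*+D)-F_t(\Theta_*),\qquad Z=\int_{\{D\in\mathcal{D}:\ \|D\|\ge2\epsilon\}}e^{-g(D)/8}\,\mathrm{d}D,
\]
with Lebesgue measure on $\mathcal{D}$. We show that $Z$ has a small mean, and that a distant model which fits forces $Z$ to be much larger than this mean.

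Fix $D\in\mathcal{D}$ with $\|D\|\ge2\epsilon$. Take a unit vector $v$ with $\|D^\top v\|=\|D\|$, and write $v^\top D=(a^\top\ b^\top)$ with $b\in\real^m$. For $2\le s<h$,
\[
v^\top Dz_s=(a+K_0^\top b)^\top w_{s-1}+b^\top\eta_s+(\text{an $\mathcal{F}_{s-1}$-measurable term}),
\]
because $s<\tau_1$ in case (a) and $b=0$ in case (b). Given $\mathcal{F}_{s-1}$, this variable is Gaussian with variance
\[
V=\|a+K_0^\top b\|^2+\|b\|^2\ge\mu\|D\|^2\ge4\beta/h.
\]
The first inequality is clear in case (b). In case (a) it follows from $\|b\|^2\le V$ and $\|a\|^2\le(\|a+K_0^\top b\|+k\|b\|)^2\le(1+k^2)V$.

Put $U=\sum_{s<t}\|Dz_s\|^2$ and $Y=\sum_{s<t}w_s^\top Dz_s$. A Gaussian variable $\zeta$ with variance $V$ and any mean has $\E[e^{-\zeta^2/8}]\le(1+V/4)^{-1/2}$. Conditioning one step at a time therefore gives
\[
\E[e^{-U/8}]\le(1+\beta/h)^{-(h-2)/2}\le\exp\Big(-\frac{(h-2)\beta}{2(h+\beta)}\Big)\le e^{-2\beta/5},
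\]
as $h\ge180\beta$. Conditioning in the same way gives $\E[e^{Y/2-U/8}]=1$. By the Cauchy--Schwarz inequality,
\[
\E[e^{-(U-2Y)/8}]\le\E[e^{Y/2-U/8}]^{1/2}\,\E[e^{-U/8}]^{1/2}\le e^{-\beta/5}.
\]
By~\eqref{eq:sys}, $g(D)=U-2Y+\lambda\|\Theta_*+D\|_F^2-\lambda\|\Theta_*\|_F^2$, where $\lambda\|\Theta_*\|_F^2\le2\lambda\phi^2\le\beta-\lambda d$. The integral of $e^{-\lambda\|\Theta_*+D\|_F^2/8}$ over $\mathcal{D}$ is at most $(8\pi/\lambda)^{\dim\mathcal{D}/2}\le1$. Hence, by Tonelli's theorem,
\begin{equation}\label{eq:upper}
\E[Z]\le e^{(\beta-\lambda d)/8-\beta/5}.
\end{equation}

Now suppose that $\mathcal{B}_t$ occurs and the assertion fails, so that some $D_0\in\mathcal{D}$ has $\|D_0\|>3\epsilon$ and $g(D_0)\le\lambda d$. Let $H$ range over the cube in $\mathcal{D}$ with center $0$ and side $T^{-2}$. By~\eqref{eq:size} and~\eqref{eq:q}, we have $\|H\|_F^2\le T^{-3}\le\epsilon^2$ and $q_t(H)\le1$. In particular, $D_0+H$ lies in the domain of integration. Since $g(D_0+H)-g(D_0)-q_t(H)$ is linear in $H$, the average of $g(D_0+H)$ over the cube is at most $\lambda d+1$. Jensen's inequality gives
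\[
Z\ge T^{-2nd}e^{-(\lambda d+1)/8}.
\]
By~\eqref{eq:upper} and Markov's inequality, this has probability at most $T^{2nd}e^{1/8-3\beta/40}$. Since $3\beta/40\ge162\,nd\log(4T)$, each of the two cases contributes less than $T^{-7}/2$.
\end{proof}

Let $\delta_i=64C\psi\beta/\tau_i$. From~\eqref{eq:tau} and $\nu+C\epsilon_0^2\le\alpha_0k^2$ we get
\begin{equation}\label{eq:delta}
\delta_i\le\frac{C\epsilon_0^2\tau_1}{3\tau_i},\qquad J_*+\delta_i\le\alpha_0k^2,\qquad\text{and}\qquad \delta_i\le\frac{\alpha_0}{3}\ \text{ if }i\ge2.
\end{equation}
The next lemma is deterministic, and it is the only place where the hint is used.

\begin{lemma}\label{lem:hint}
Suppose that the algorithm computes $(A_i,B_i)$, and let $t=\lceil\tau_i\rceil$. On $\mathcal{A}_t\cap\mathcal{B}_t$,
\[
\|(A_i\ B_i)-\Theta_*\|\le8\sqrt{\psi\beta/\tau_i}\qquad\text{and}\qquad J(K_i)\le J_*+\delta_i.
\]
\end{lemma}

\begin{proof}
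For $B\in\real^{n\times m}$, let $\Theta(B)$ minimize $F_t$ among the matrices whose second block is $B$. Since $F_t$ is a strictly convex quadratic, the map $B\mapsto\Theta(B)$ is affine. Lines 3 and 5 of the algorithm say that $\Theta(\widehat B_i)$ is the global minimizer of $F_t$, and that $\Theta(B_i)=(A_i\ B_i)$.

Put $\theta=\sqrt{1-\gamma_i}$ and $E=E_i/\theta$, with $E=0$ if $\theta=0$. By~\eqref{eq:hint}, $\theta\le\sqrt{\tau_1/\tau_i}\le1$ and $\|E\|_F^2\le1/\tau_i$. Line 4 reads
\[
B_i=\gamma_iB_*+\theta(\widehat B_i+E)+(\theta^2-\theta)\widehat B_i.
\]
The three weights sum to one, so
\begin{equation}\label{eq:affine}
(A_i\ B_i)=\gamma_i\,\Theta(B_*)+\theta\,\Theta(\widehat B_i+E)+(\theta^2-\theta)\,\Theta(\widehat B_i).
\end{equation}
All three models on the right fit at time $t$. The first and the third have loss at most $F_t(\Theta_*)$, by minimality. For the second, \eqref{eq:q} and $t-1<\tau_i$ give
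\[
F_t\big(\Theta(\widehat B_i+E)\big)\le F_t\big(\Theta(\widehat B_i)+(0\ E)\big)=F_t\big(\Theta(\widehat B_i)\big)+q_t\big((0\ E)\big)\le F_t(\Theta_*)+\lambda d.
\]
Apply (b) to the first model in~\eqref{eq:affine} and (a) to the other two. As $\psi\ge3$,
\[
\|(A_i\ B_i)-\Theta_*\|\le3\sqrt{\beta/\tau_i}+2\theta\cdot3\sqrt{\psi\beta/\tau_1}\le(\sqrt3+6)\sqrt{\psi\beta/\tau_i}\le8\sqrt{\psi\beta/\tau_i}.
\]
The right side is less than $\epsilon_0$ by~\eqref{eq:tau}, so Definition~\ref{def:adm} gives the bound on $J(K_i)$.
\end{proof}

Let $G_t\in\{K_0,K_1,\dots\}$ be the gain actually applied at time $t$. Then $\|G_t\|\le k$, and
\[
x_{t+1}=M_tx_t+\xi_t,\qquad\text{where}\quad M_t=A_*+B_*G_t,\quad\xi_t=w_t+B_*\eta_t.
\]
Each coordinate of $\xi_t$ is a centered Gaussian with variance at most $1+\phi^2$. Put $\omega=\max_{t\le T}\|\xi_t\|$, and write $P_t=P_{G_t}$ when $J(G_t)<\infty$.

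\begin{lemma}\label{lem:state}
Let $1\le t_0\le t_1\le T$. Suppose that $J(G_t)\le\alpha_0k^2$ for $t_0\le t<t_1$, and that $J(G_t)\le J_*+\alpha_0/3$ whenever $t_0<t<t_1$ and $G_t\ne G_{t-1}$. Then
\[
\|x_{t_1}\|\le\max\{k\|x_{t_0}\|,\,3k^3\omega\}.
\]
In particular, $\|x_t\|\le3k^3\omega$ for all $t\le\tau_1$.
\end{lemma}

\begin{proof}
Assume $t_0<t_1$, and within this proof read $P_{t_0-1}$ as $P_{t_0}$. When the gain changes, $P_t-P_*$ is positive semi-definite with trace at most $\alpha_0/3$, while $P_*\preceq P_{t-1}$. So $P_t\preceq P_{t-1}+\frac{\alpha_0}{3}I$ for all $t_0\le t<t_1$. By~\eqref{eq:lyap} and~\eqref{eq:P},
\[
M_t^\top P_tM_t\preceq P_t-\alpha_0I\preceq P_{t-1}-\frac{2\alpha_0}{3}I\preceq\Big(1-\frac1{3k^2}\Big)^2P_{t-1}.
\]
Let $y_t=(x_t^\top P_{t-1}x_t/\alpha_0)^{1/2}$, so that $\|x_t\|\le y_t\le k\|x_t\|$. The triangle inequality gives
\[
y_{t+1}\le\Big(1-\frac1{3k^2}\Big)y_t+k\omega\le\max\{y_t,\,3k^3\omega\},
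\]
which proves the first claim. For the second, take $t_0=1$.
\end{proof}

Let $S$ be the first time $t\in[\tau_1,T]$ at which the algorithm aborts or the gain $K_i$ of the current epoch violates $J(K_i)\le J_*+\delta_i$. Put $S=T+1$ if there is no such time. Note that $\{S>t\}\in\mathcal{F}_t$.

\begin{lemma}\label{lem:good}
We have $\Prob(S\le T)\le T^{-5}$.
\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be the event that none of the events $\mathcal{B}_t\setminus\mathcal{A}_t$ occurs, and that every coordinate of $\xi_t$ and $\eta_t$, for $t\le T$, is within $\sqrt{15\log(4T)}$ standard deviations of zero. By Lemma~\ref{lem:fit}, the Gaussian tail bound, and $d\le T$,
\[
\Prob(\mathcal{E}^c)\le T^{-6}+2dT(4T)^{-15/2}\le T^{-5}.
\]
On $\mathcal{E}$, the definition of $x_b$ gives $3k^4\omega\le\sqrt{x_b}$, and~\eqref{eq:size} gives $\|\eta_t\|\le\sqrt{\lambda m}/12$.

Suppose that $\mathcal{E}$ occurs and $S\le T$. For every $s<S$ we have $\|x_s\|^2\le x_b$, by Lemma~\ref{lem:state} if $s<\tau_1$ and by the abort rule otherwise. Hence
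\[
\|z_s\|^2\le\big((1+k)\sqrt{x_b}+\|\eta_s\|\big)^2\le\lambda\big(1+\sqrt m/12\big)^2\le\lambda\big(d-\tfrac12\big),\qquad s<S.
\]
So $\mathcal{B}_t$ occurs for all $\tau_1\le t\le S$, and therefore so does $\mathcal{A}_t$. By Lemma~\ref{lem:hint}, every gain computed up to and including time $S$ satisfies $J(K_i)\le J_*+\delta_i$. By~\eqref{eq:delta} and~\eqref{eq:P}, these gains have norm at most $k$, and Lemma~\ref{lem:state} applies from $\tau_1$ to $S$. It gives $\|x_S\|\le3k^4\omega\le\sqrt{x_b}$. Thus none of the conditions defining $S$ holds at time $S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $J_*\ge0$, we have $\E[\mathcal{R}_T]\le J_1+J_2+J_3$, where
\[
J_1=\E\Big[\sum_{\tau_1\le t<S}(c_t-J_*)\Big],\qquad J_2=\E\Big[\sum_{S\le t\le T}c_t\Big],\qquad J_3=\E\Big[\sum_{t<\tau_1}c_t\Big].
\]

\emph{Before a failure.} Let $t\ge\tau_1$. On the $\mathcal{F}_t$-measurable event $\{S>t\}$, \eqref{eq:lyap} gives
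\[
c_t=J(G_t)+x_t^\top P_tx_t-\E[x_{t+1}^\top P_tx_{t+1}\mid\mathcal{F}_t],
\]
and all terms are bounded. Hence
\[
J_1=\E\Big[\sum_{\tau_1\le t<S}\big(J(G_t)-J_*+x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\big)\Big].
\]
Within epoch $i$ the quadratic terms telescope to at most $\alpha_0k^2x_b$. The epoch has at most $(r^2-1)\tau_i+1$ steps, and $J(G_t)-J_*\le\delta_i$ at those before $S$. By~\eqref{eq:delta},
\[
J_1\le N\Big(\frac{r^2-1}{3}\,C\epsilon_0^2\tau_1+\alpha_0k^2(1+x_b)\Big).
\]

\emph{After a failure.} Up to and including the time of an abort, if there is one, we have $\|x_t\|\le\sqrt\beta+3k^3\omega$. For $t\le\tau_1$ this follows from Lemma~\ref{lem:state}. For later $t$ the previous step passed the abort test, so $\|x_t\|\le\phi(1+k)\sqrt{x_b}+\omega\le\sqrt\beta+\omega$. After an abort the gain is $K_0$, and Lemma~\ref{lem:state} applies again. Thus, on every sample path,
\[
\|x_t\|\le X:=k\sqrt\beta+3k^4\omega\qquad\text{and}\qquad c_t\le2\alpha_1k^2X^2\qquad\text{for }\tau_1\le t\le T.
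\]
From $\E[\omega^4]\le\sum_{t\le T}\E[\|\xi_t\|^4]\le3Tn^2(1+\phi^2)^2$ we get $\E[(3k^4\omega)^4]\le Tx_b^2\le T\beta^2$, and so $\E[X^4]\le16k^4\beta^2T$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:good}, and~\eqref{eq:size},
\[
J_2\le2\alpha_1k^2T\,\E[X^4]^{1/2}\,\Prob(S\le T)^{1/2}\le8\alpha_1k^4\beta/T\le\alpha_1k^2.
\]

\emph{Exploration.} Let $t<\tau_1$ and $P=P_{K_0}$. Since $x_t$, $\eta_t$, and $w_t$ are independent, \eqref{eq:lyap} gives
\[
\E[c_t]=\Tr\big(P(I+B_*B_*^\top)\big)+\Tr(R)+\E[x_t^\top Px_t-x_{t+1}^\top Px_{t+1}].
\]
Summing over $t$ and using $x_1=0$, we obtain $J_3\le\tau_1\big((1+\phi^2)\nu+\Tr(R)\big)$.

Adding the three bounds, and using~\eqref{eq:N} and $x_b\ge2$, proves~\eqref{eq:main}. Finally, if $C_0,1/\epsilon_0\le\poly$, then $x_b,\tau_1\le L\log(4T)$ for some $L\le\poly$. Since $\log(4T)\le2\sqrt T$, every $T\ge4r^2L^2$ satisfies $T\ge r\tau_1$, and the right side of~\eqref{eq:main} is then at most $\poly\cdot\log^2T$.
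\end{proof}

\appendix

\section*{Appendix A.}

The two appendices concern only the comparison with~\eqref{eq:printed}. Theorem~\ref{thm:main} does not depend on them.

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $(1+k)^2\le2(1+k^2)$, we have $\tau_1\le2\tau'+1$. As $\tau_1\ge3$, it follows that $\tau_1\le3\tau'$. Put
\[
W=\frac{\log T}{\log r}(r-1)C_0\epsilon_0^2\tau'.
\]
The first condition on $C_0$ gives
\[
\frac{\log T}{\log r}\cdot\frac{r^2-1}{3}\,C\epsilon_0^2\tau_1\le\frac W2.
\]
We have $r-1\ge\log r$, and $\log T\ge6$ by~\eqref{eq:size}. So the second condition gives
\[
\tau_1\big((1+\phi^2)\nu+\sigma^2\Tr(R)\big)\le3C_0\epsilon_0^2\tau'\le\frac W2.
\]
The right side of~\eqref{eq:main} is thus at most $W+2\alpha_1k^2x_b\log T/\log r$. This is at most the first term of~\eqref{eq:printed}, because $k\ge1$ and $\log T+2\ge\log(4T)$.
\end{proof}

\section*{Appendix B.}

We show that, for a general admissible pair, no polynomial threshold on $T$ makes~\eqref{eq:printed} true. Take
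\[
n=1,\quad A_*=0,\quad B_*=0,\quad K_0=0,\quad Q=1,\quad R=I_m,\quad \sigma=\nu=\alpha_0=\alpha_1=1,\quad r=2.
\]
Then $x_{t+1}=w_t$, $J(K)=1+\|K\|^2$, and $J_*=1$. If $|A|,\|B\|\le\epsilon<1/2$, comparison with the zero control shows that the Riccati solution for $(A,B)$ is at most $1/(1-A^2)\le4/3$. Hence $\|\dare(A,B,Q,R)\|\le\frac43\epsilon^2\le\epsilon$, and $(C_0,\epsilon_0)=(1,1/2)$ is admissible for every $m$.

With this pair, $k^2=5/4$ and $\tau_1$ is of order $m\log T$. The states cost $T-1$ in expectation, and the exploration actions cost $m(\tau_1-1)$. Therefore
\[
\E[\mathcal{R}_T]\ge m(\tau_1-1)-1,
\]
which is of order $m^2\log T$. The right side of~\eqref{eq:printed} is $\mathcal{O}(m\log^2T)$. So for each fixed integer $j\ge2$, \eqref{eq:printed} fails at $T=m^j$ once $m$ is large.

\end{document}
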